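\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{Example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\conv}{conv}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Exponential-Family Tensor Decomposition from a Bounded Number of Unaligned Observations per Subject}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the canonical polyadic (CP) decomposition of a subject-by-feature-by-time tensor with binary, count or continuous entries, when each subject is seen a bounded number of times and no distribution is assumed for the subject scores. Fix the rank $R$ and the number of features. Suppose that the factors are bounded and nondegenerate, that the functional factors are $\alpha$-H\"older, and that visits are independent, with $\alpha$-H\"older time densities bounded away from zero. For a class of models that includes the logistic, Poisson and Gaussian ones, we prove that $4R+2$ unaligned visits per subject suffice to estimate the feature loadings and the centered functional factors in polynomial time. The uniform error is $N^{-\alpha/(2\alpha+1)}$ up to logarithms, where $N$ is the total number of visits. In the absence of subject baselines, a larger but still bounded number of visits also gives the means of the functional factors. For logistic data, the exponent is minimax optimal, the number of visits must grow linearly with $R$, and no continuous per-subject loss that depends on the factors is Fisher consistent for all unaligned designs. With aligned visits, generic logistic factors are not identifiable from any finite schedule. Our estimator locates times at which two response patterns are equally likely for every subject, and the Borsuk--Ulam theorem shows that these coincidences determine the factors stably.
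\end{abstract}

\section{Introduction}

A tabular tensor has an entry for every combination of its indices. Longitudinal studies seldom produce one, because feature $j\in[p]$ of subject $i\in[n]$ is measured only on a set of times $T_i$ that varies with $i$. Tang, Kolda and Zhang \cite{TKZ} call such data $\cX_{ij}(t)$ a tensor with unaligned observations. They fit the CP model
\begin{equation}\label{eq:cp}
\Lambda_{ij}(t)=\sum_{r=1}^R (a_r)_i\,(b_r)_j\,\xi_r(t),
\end{equation}
with $\xi_r$ in a reproducing kernel Hilbert space (RKHS), by minimizing
\begin{equation}\label{eq:loss}
\sum_{i=1}^n\sum_{j=1}^p\sum_{t\in T_i} f\bigl(\Lambda_{ij}(t),\cX_{ij}(t)\bigr)
\end{equation}
for a loss $f$ suited to the type of data. Their purpose is to remove two restrictions of the functional tensor singular value decomposition \cite{HSZ}: common observation times and additive noise. They develop algorithms for \eqref{eq:loss}, but do not determine whether the factors can be recovered once both restrictions are gone.

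The obstacle is the incidental parameter problem \cite{NS}. Every subject brings $R$ unknown scores and only a bounded number of observations. With additive noise, averaging over subjects gives a covariance of rank $R$ that reveals the factors. With a nonlinear link, the covariance has infinite rank in general and depends on the whole distribution of the scores. Two examples show how much the design then matters.

\begin{Example}\label{ex:aligned}
All subjects answer $p$ binary questions at the same $m$ times, with log-odds \eqref{eq:cp}. The data reveal $2^{pm}$ probabilities. For generic factors, any small change of the factors can be cancelled exactly by a change in the distribution of the scores (Theorem~\ref{thm:neg}). Enrolling more subjects does not help.
\end{Example}

\begin{Example}\label{ex:four}
Let $R=1$, and suppose one binary question is answered at times $s_1,s_2,t_1,t_2$ with $\xi_1(s_1)+\xi_1(s_2)=\xi_1(t_1)+\xi_1(t_2)$. Then the patterns $1100$ and $0011$ are equally likely, whatever the score of the subject. A generic fixed schedule contains no such coincidence. Random unaligned visits come arbitrarily close to all of them.
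\end{Example}

This paper turns Example~\ref{ex:four} into an estimator for every rank. Fix $R$ and $p$, and let $N=\sum_i|T_i|$. Suppose that the factors are bounded, nondegenerate and $\alpha$-H\"older in time, and that the visits are independent with $\alpha$-H\"older densities bounded below. For logistic, Poisson, Gaussian and related data, Theorem~\ref{thm:main} shows that $4R+2$ visits per subject suffice to recover every $b_r$ and every centered $\xi_r$ in polynomial time, with uniform error $N^{-\alpha/(2\alpha+1)}$ up to logarithms. This is the rate for regression on a single variable, so the unknown scores and the nonlinear link together cost only a logarithmic factor. The rank may exceed $p$. The visit densities may depend on the scores, and every subject and feature may have its own unknown baseline.

Section~\ref{sec:limits} gives converse results for logistic data. The exponent of the rate is optimal, and so is the linear growth of the number of visits with $R$. Moreover, no continuous per-subject loss can take the place of our estimator on all unaligned designs.

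\subsection{Literature Review}

General losses for tabular CP decomposition were developed in \cite{HKD}. For functional tensors, the error bounds of \cite{HSZ} require aligned times and additive noise. Least squares algorithms for unaligned data appear in \cite{BK,LKZW,TKZ}, and a covariance-based method for additive noise appears in \cite{SLT}. With additive noise, two visits per subject are known to give the one-dimensional rate for principal component functions \cite{HMW}.

For discrete data, existing approaches follow two routes. Methods for sparsely observed curves assume a latent Gaussian process, either with a small-variation approximation \cite{HMY} or through a copula \cite{DGMZ}. Results for unrestricted scores require the number of observations per subject to diverge \cite{CFW}; the recent work \cite{HG} needs only polylogarithmic growth. With a fixed number of observations, one looks for moment conditions that are free of the scores \cite{Bon,Rasch}, and identification can fail when there are none \cite{Cha}. We know of no earlier consistency result for the logistic model \eqref{eq:cp} with unrestricted scores and a bounded number of observations per subject.

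Several ingredients are borrowed. Comparing response patterns with equal sufficient statistics goes back to Rasch \cite{Rasch}. Honor\'e and Kyriazidou \cite{HK} use such comparisons on a thin set defined by observed covariates. Here the thin set is unknown, and its location is what identifies the factors. We locate it by sparse-grid smoothing \cite{Smo}, whose nearly one-dimensional rate is familiar from tensor product spaces \cite{Lin}. Our geometric lemma uses the halving argument of Hobby and Rice \cite{HR}, iterated in the manner of Stromquist and Woodall \cite{SW}. It is a quantitative counterpart, for curves, of the theorem that a sum of $D$ copies of a non-flat continuum in $\RR^D$ has interior \cite{BJJ}. The components are separated by the classical eigenvector method \cite{LRA}.

\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\be_r$ for a coordinate vector. For $\alpha>0$, let $k$ be the largest integer smaller than $\alpha$. The H\"older norm $\|g\|_\alpha$ of a function on $[0,1]$ is the sum of $\max_{q\le k}\|g^{(q)}\|_\infty$ and the $(\alpha-k)$-H\"older constant of $g^{(k)}$. The centered version of $g$ is $\bar g=g-\int_0^1g$.

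Throughout, $R\ge1$, $p\ge2$, $\alpha>0$ and a bound $L>1$ are fixed. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on these four numbers. Let $A_i=((a_r)_i)_{r\le R}$ be the score vector of subject $i$, and let $B=[b_1,\dots,b_R]$. For a list $T$ of $m$ times, $\Xi(T)\in\RR^{m\times R}$ holds the values of $\xi_1,\dots,\xi_R$. Put
\[
u_j(t)=\bigl((b_r)_j\,\xi_r(t)\bigr)_{r\le R}\in\RR^R,\qquad\text{so that}\qquad \Lambda_{ij}(t)=A_i\T u_j(t).
\]

A \emph{$k$-chain} is a list $\omega=(j_l,s_l,t_l)_{l\le k}$ with $j_l\in[p]$ and $s_l,t_l\in[0,1]$. For a family $v=(v_1,\dots,v_p)$ of continuous maps $[0,1]\to\RR^D$, define
\[
\Delta_\omega v=\sum_{l=1}^k\{v_{j_l}(t_l)-v_{j_l}(s_l)\},\qquad
\cC_k(v)=\{\Delta_\omega v:\ \omega\text{ is a $k$-chain}\}.
\]
The sets $\cC_k(v)$ are compact and symmetric, contain $0$, and satisfy $\cC_k+\cC_{k'}=\cC_{k+k'}$. A chain is \emph{balanced} if $\Delta_\omega u=0$. It is a \emph{grid chain} if its times lie in $\{0,1/N,\dots,1\}$. The norm $\|v\|_\infty$ is the largest absolute value of a coordinate of any $v_j(t)$.

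Let $P_k(t,x)$ be the kernel of the orthogonal projection onto piecewise polynomials of degree smaller than $\alpha$ on $2^k$ equal subintervals of $[0,1]$. Put $Q_0=P_0$ and $Q_k=P_k-P_{k-1}$. Rescaling and Taylor's theorem give
\begin{equation}\label{eq:kernel}
|Q_k(t,x)|\le C2^k\,\mathbf 1\{|t-x|\le2^{1-k}\},\qquad \|Q_kg\|_\infty\le C2^{-\alpha k}\|g\|_\alpha,\qquad g=\sum_{k\ge0}Q_kg
\end{equation}
whenever $\|g\|_\alpha<\infty$. We also use the Borsuk--Ulam theorem: every continuous odd map from the unit sphere of $\RR^{D+1}$ to $\RR^D$ has a zero.

\section{Tensor Decomposition with a Bounded Number of Unaligned Observations}

Subject $i$ has $m_i$ labelled visits. Visit $l$ takes place at time $t_{il}$ and yields $X_{il}=(\cX_{ij}(t_{il}))_{j\le p}$. The labels need not be chronological, and identically distributed visits may be labelled at random. The scores are deterministic.

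\begin{assumption}[Visits]\label{as:1}
The pairs $(t_{il},X_{il})$ are independent. The time $t_{il}$ has an unknown density $\rho_{il}$ on $[0,1]$ with $\rho_{il}\ge1/L$ and $\|\rho_{il}\|_\alpha\le L$.
\end{assumption}

\begin{assumption}[Type of data]\label{as:2}
There are known functions $g_{j0},g_{j1}$, bounded by $L$, such that
\[
\EE\bigl[g_{jk}(\cX_{ij}(t_{il}))\mid t_{il}=t\bigr]=w_{ij}(t)\exp\{k(\beta_{ij}+\Lambda_{ij}(t))\},\qquad k=0,1.
\]
The baselines $\beta_{ij}\in[-L,L]$ and the functions $w_{ij}$ are unknown, with $w_{ij}\ge1/L$ and $\|w_{ij}\|_\alpha\le L$.
\end{assumption}

\begin{assumption}[Factors]\label{as:3}
The factors are scaled so that $\|b_r\|=\|\bar\xi_r\|_{L^2}=1$. They satisfy $\|\xi_r\|_\alpha\le L$, $\|A_i\|\le L$, $|b_r\T b_s|\le1-1/L$ for $r\ne s$, and
\[
G:=\Bigl(\int_0^1\bar\xi_r\bar\xi_s\Bigr)_{r,s}\succeq I/L,\qquad \frac1N\sum_{i=1}^n m_iA_iA_i\T\succeq I/L.
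\]
\end{assumption}

Features measured at the same visit may be dependent. Baselines absorb any constant added to $\xi_r$, so $\bar\xi_r$ is the target when they are present. The models of \cite{TKZ} have no baselines.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $N\ge C$.
\begin{enumerate}
\item[(a)] Suppose that every subject has at least $m=4R+2$ visits. With probability at least $1-1/N$, the output of Algorithm~\ref{alg} satisfies, after a permutation and changes of sign,
\begin{equation}\label{eq:rate}
\max_{r\le R}\bigl(\|\hat b_r-b_r\|+\|\hat\xi_r-\bar\xi_r\|_\infty\bigr)\le C\eps,\qquad \eps=(\log N)^m\,N^{-\alpha/(2\alpha+1)}.
\end{equation}
The algorithm uses only the data, $R$, $\alpha$ and the $g_{jk}$, and its running time is polynomial in $N$.
\item[(b)] There is an integer $m_0=m_0(R,p,L)$ with the following property. If all $\beta_{ij}=0$ and every subject has at least $m_0$ visits, then a polynomial-time estimator satisfies \eqref{eq:rate}, with the same probability, with $m=m_0$ and with $\xi_r$ in place of $\bar\xi_r$.
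\end{enumerate}
\end{theorem}

The theorem applies to both kernels used in \cite{TKZ}, provided the $\rho_{il}$ and $w_{ij}$ are equally smooth. The RKHS of the Bernoulli polynomial kernel is the second-order Sobolev space. Its balls are bounded in $\|\cdot\|_{3/2}$, which gives uniform error $N^{-3/8}$ up to logarithms. Balls in the RKHS of the radial kernel are bounded in every H\"older norm, which gives $N^{-1/2+\delta}$ for every $\delta>0$.

\subsection{Computation}

Cut the visits of subject $i$ into $\lfloor m_i/m\rfloor\ge m_i/(2m)$ blocks of size $m$, and treat every block as a subject. We may therefore assume that all subjects have exactly $m$ visits, that $N/(2m)\le n\le N$, and that $n^{-1}\sum_iA_iA_i\T\succeq I/(2L)$.

\paragraph{Eliminate the Subject Mode.}
For a $k$-chain $\omega$ and observation vectors $x_1,\dots,x_{2k}$, define
\begin{equation}\label{eq:S}
S_\omega(x_1,\dots,x_{2k})=\prod_{l=1}^k g_{j_l0}(x_{2l-1,j_l})\,g_{j_l1}(x_{2l,j_l})-\prod_{l=1}^k g_{j_l1}(x_{2l-1,j_l})\,g_{j_l0}(x_{2l,j_l}).
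\end{equation}
This statistic depends on $\omega$ only through its features. If the vectors come from distinct visits of subject $i$ at the times $s_1,t_1,\dots,s_k,t_k$, its conditional mean is
\begin{equation}\label{eq:mean}
\prod_{l=1}^k\bigl\{w_{ij_l}(s_l)\,w_{ij_l}(t_l)\,e^{\beta_{ij_l}}\bigr\}\cdot\Bigl(e^{\sum_l\Lambda_{ij_l}(t_l)}-e^{\sum_l\Lambda_{ij_l}(s_l)}\Bigr).
\end{equation}
This is a positive multiple of $A_i\T\Delta_\omega u$, so on a balanced chain it vanishes for all subjects at once. The next result shows that short balanced chains determine the span of the centered factors. Its constant does not depend on the curves.

\begin{proposition}\label{prop:rigid}
Let $u_j:[0,1]\to\RR^R$ and $\zeta_j:[0,1]\to\RR$, $j\in[p]$, be any continuous maps, and let $\delta>0$. Suppose that $|\Delta_\omega\zeta|\le\delta$ for every $(R+1)$-chain with $\Delta_\omega u=0$. Then there is $h\in\RR^R$ with $\|\bar\zeta-h\T\bar u\|_\infty\le3(R+1)\delta$.
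\end{proposition}

\paragraph{Locate the Balanced Chains.}
The average of \eqref{eq:mean} over subjects may also vanish on an unbalanced chain, through cancellation. To prevent this we multiply by a second statistic, computed from the remaining $2R$ visits. For an $(R+1)$-chain $\omega$ and an $R$-chain $\omega'$, let $\tau\in[0,1]^m$ list their times in order, and put
\begin{align}
Z_i&=S_\omega(X_{i1},\dots,X_{i,2R+2})\;S_{\omega'}(X_{i,2R+3},\dots,X_{im}),\notag\\
\hat M(\omega,\omega')&=\frac1n\sum_{i=1}^nZ_i\sum_{k_1+\dots+k_m\le J}\ \prod_{l=1}^mQ_{k_l}(\tau_l,t_{il}),\qquad J=\Bigl\lfloor\frac{\log_2N}{2\alpha+1}\Bigr\rfloor.\label{eq:Mhat}
\end{align}
Let $\hat\Gamma(\omega)$ be the maximum of $|\hat M(\omega,\omega')|$ over grid $R$-chains $\omega'$.

\begin{proposition}\label{prop:gamma}
Under the conditions of Theorem~\ref{thm:main}(a), with probability at least $1-1/N$, every grid $(R+1)$-chain satisfies
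\[
c\|\Delta_\omega u\|-C\eps\le\hat\Gamma(\omega)\le C\|\Delta_\omega u\|+C\eps.
\]
\end{proposition}

\paragraph{Recover the Span.}
Choose $R$ anchors $(j_r,s_r)$, each consisting of a feature and a grid point. Consider the following linear program in $\kappa\ge0$ and continuous maps $v_j:[0,1]\to\RR^R$ that are linear between grid points:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize }\kappa\quad\text{subject to}\quad&\textstyle\int_0^1v_j=0\ \ (j\in[p]),\qquad\|v\|_\infty\le1,\qquad v_{j_r}(s_r)=\be_r\ \ (r\in[R]),\\
&\|\Delta_\omega v\|_\infty\le\kappa\{\hat\Gamma(\omega)+\eps\}\quad\text{for all grid $(R+1)$-chains }\omega.
\end{aligned}
\end{equation}
Let $\hat u$ be a solution with the smallest $\kappa$ over all choices of anchors.

\paragraph{Separate the Components.}
For $x$ and $y$ in $\mathcal V=\{(1,z,\dots,z^{p-1}):z\in[pR^2]\}$, put
\[
\hat W_{xy}=\int_0^1\Bigl(\sum_jx_j\hat u_j\Bigr)\Bigl(\sum_jy_j\hat u_j\Bigr)\T.
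\]
The \emph{margin} of $(x,y)$ is the smaller of two numbers: the least eigenvalue of $\hat W_{yy}$, and the least distance between the real parts of two eigenvalues of $\hat W_{xy}\hat W_{yy}^{-1}$. The margin is zero if $\hat W_{yy}$ is singular, and the second number is omitted if $R=1$.

\begin{algorithm}[h]
\caption{Tensor Decomposition via Balanced Chains}\label{alg}
\begin{algorithmic}[1]
\Require Observations $(t_{il},X_{il})$; rank $R$; smoothness $\alpha$; functions $g_{jk}$
\Ensure $\hat b_r$ and $\hat\xi_r$ for $r\in[R]$
\State Compute $\hat\Gamma$ on all grid $(R+1)$-chains from \eqref{eq:Mhat}.
\State Solve \eqref{eq:lp} for all choices of anchors to obtain $\hat u$.
\State Choose $(x,y)$ with the largest margin. Let $h_1,\dots,h_R$ be unit left eigenvectors of $\hat W_{xy}\hat W_{yy}^{-1}$.
\State For each $r$, choose $j$ to maximize $\|h_r\T\hat u_j\|_{L^2}$, and set $\hat\xi_r=h_r\T\hat u_j/\|h_r\T\hat u_j\|_{L^2}$.
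\State Let $\hat b_r$ be the unit vector in the direction of $(\int_0^1\hat\xi_r\,h_r\T\hat u_j)_{j\le p}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Time Complexity.}
There are $O(N^{4R+2})$ pairs of grid chains and $O(N^R)$ linear programs, each with $O(N)$ variables and $O(N^{2R+2})$ constraints. The coefficients $\hat\Gamma(\omega)+\eps$ may be rounded up to multiples of $1/N$ without affecting the proof. The remaining steps involve matrices of fixed size. The running time is therefore polynomial in $N$, with an exponent proportional to $R$.

\subsection{Examples}

Write $\eta=\beta_{ij}+\Lambda_{ij}(t)$. In the following examples $w_{ij}$ is a smooth positive function of $\eta$. Hence Assumption~\ref{as:2} follows, for a larger $L$, from Assumption~\ref{as:3} and the bound on the baselines. Different features may be of different types.

\begin{Example}[Binary data]\label{ex:logit}
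If $\cX_{ij}(t)$ is Bernoulli with log-odds $\eta$, take $g_{j0}(x)=1-x$ and $g_{j1}(x)=x$. For a binomial variable with $K$ trials, take $\mathbf 1\{x=0\}$ and $\mathbf 1\{x=1\}/K$.
\end{Example}

\begin{Example}[Counts]
For a Poisson variable with mean $e^\eta$, take $g_{jk}(x)=\mathbf 1\{x=k\}$. The choice $\mathbf 1\{x=1\}$ and $2\cdot\mathbf 1\{x=2\}$ also allows zero inflation with an unknown probability bounded away from one. For a Poisson variable with mean $\eta\ge0$, the form used in \cite{TKZ}, take $\mathbf 1\{x=0\}$ and the constant $1$.
\end{Example}

\begin{Example}[Continuous data]
Suppose that the density is $\nu(x)e^{\eta x-\psi(\eta)}$, with $\nu$ known and bounded below on $[1,3]$, and that $\eta$ stays in a compact subset of the interior of the natural parameter space. Take $g_{jk}(x)=\mathbf 1\{k+1\le x\le k+2\}/\nu(x)$. This covers Gaussian data with known variance and gamma data with known shape.
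\end{Example}

\section{Limits of Tensor Decomposition with Binary Observations}\label{sec:limits}

In this section all entries are Bernoulli with the logit link and are independent given the scores, baselines and times. Every subject has $m$ visits. We call $(B,\Xi)$ \emph{admissible} if the $\xi_r$ are infinitely differentiable and the conditions of Assumption~\ref{as:3} on $b_r$ and $\xi_r$ hold for some $L$.

Two admissible sets of factors are \emph{indistinguishable} if, for each of them, the scores, baselines and visit densities can be drawn independently across subjects so that two things hold. First, the two data sets have the same law for every $n$. Second, Assumptions \ref{as:1}--\ref{as:3} hold for some fixed $L$ with probability tending to one. For aligned designs, the visit densities are replaced by the fixed schedule. No estimator can be uniformly consistent for a quantity on which indistinguishable factors differ.

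\begin{theorem}\label{thm:neg}
Let $m\ge1$, and let all $\beta_{ij}=0$.
\begin{enumerate}
\item[(a)] Suppose that all subjects are seen at the times $\tau=(\tau_1,\dots,\tau_m)$. Let $(B,\Xi)$ be admissible, and generic in the sense that the $2^{pm}$ vectors $\sum_{j,l}y_{jl}u_j(\tau_l)$, $y\in\{0,1\}^{p\times m}$, are distinct. Then it is indistinguishable from every admissible $(B',\Xi')$ for which $(B',\Xi'(\tau))$ is close enough to $(B,\Xi(\tau))$.
\item[(b)] Let $\ell(B,V;y)$ be a continuous real function of a matrix $B$ with unit columns, a matrix $V\in\RR^{m\times R}$, and the responses $y$ of one subject. Suppose that the true factors minimize $\EE\,\ell(B',\Xi'(T);Y)$ over admissible $(B',\Xi')$ in all of the following models: the true factors are admissible, the visit times $T$ are independent with smooth positive densities, and the score is independent of $T$, with a density between $1/2$ and $3/2$ relative to the uniform law on $[-1,1]^R$. Then $\ell$ does not depend on $(B,V)$.
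\end{enumerate}
\end{theorem}

Part (a) adapts a known moment-matching argument \cite{Cha}. Part (b) applies to \eqref{eq:loss} with any continuous $f$, when each $A_i$ is minimized over a fixed compact set. It also applies to the marginal likelihood under any fixed compactly supported distribution of scores, and to any fixed continuous correction of these criteria. Unless such a criterion ignores the factors, there is an unaligned model in which its expectation prefers wrong factors to the true ones.

The last theorem concerns the sharpness of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $L$ and $N=nm$ be large enough, with $n\ge R$. For every estimator there is a model satisfying Assumptions \ref{as:1}--\ref{as:3}, with uniform visit times and no baselines, in which $\max_r\|\hat\xi_r-\bar\xi_r\|_\infty$, minimized over permutations and signs, is at least $cN^{-\alpha/(2\alpha+1)}$ with probability at least $1/4$. For $\alpha=3/2$, the $\xi_r$ can be taken in a fixed ball of the second-order Sobolev space.
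\item[(b)] If $p(m-1)\le R$, there are admissible factors that are indistinguishable under unaligned visits although their feature loadings differ by more than a permutation and signs.
\item[(c)] For every $m$ there are admissible rank-one factors $(b_1,\xi_1)$ that are indistinguishable from $(b_1,\xi_1+\delta)$ for all small constants $\delta$, under unaligned visits and with no baselines.
\end{enumerate}
\end{theorem}

By (b), the number $4R+2$ in Theorem~\ref{thm:main}(a) has the right order in $R$ for fixed $p$. By (c), the dependence of $m_0$ on $L$ in Theorem~\ref{thm:main}(b) cannot be removed. Both constructions use visit densities that depend on the scores, as Assumption~\ref{as:1} allows.

\section{Discussions}

Irregular observation times are usually treated as a defect of the data. For binary tensors with few visits and unrestricted scores, they are the source of identification. A fixed schedule leaves generic factors undetermined, whereas random times give nearly the rate of one-dimensional regression.

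The result has limits. Algorithm~\ref{alg} is polynomial for fixed $R$ and $p$, but it is not practical, and its constants and logarithmic factor grow quickly with $R$. We do not estimate individual scores, which cannot be done consistently from a bounded number of observations. The lower bound concerns the functional factors, and a faster rate may be possible for $b_r$. Assumption~\ref{as:1} excludes visits confined to separate windows, and Assumption~\ref{as:2} excludes the probit link. Finally, the least number of visits that gives the optimal exponent lies above $R/p+1$ and is at most $4R+2$. Whether it is bounded independently of $R$ when there are many features remains open.

\appendix
\begin{center}\textbf{\Large Supplementary Materials}\end{center}

\section{Proof of Proposition \ref{prop:rigid}}

We first show that short chains fill a fixed multiple of the convex hull of all increments.

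\begin{lemma}\label{lem:chord}
Let $v_1,\dots,v_p:[0,1]\to\RR^D$ be continuous, and write $\cC_k=\cC_k(v)$ and $K=\conv\cC_1$. Then $K\subseteq\cC_{2D}$ and $K/(2D)\subseteq\cC_D$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:half}
x\in\cC_k\quad\Longrightarrow\quad x/2\in\cC_{\lfloor(k+D)/2\rfloor}.
\end{equation}
Translate the $k$ arcs of a chain representing $x$ and join them end to end. This gives a continuous path $\gamma:[0,k]\to\RR^D$ from $0$ to $x$ whose increment over any subinterval of $[l-1,l]$, $l\in[k]$, lies in $\cC_1$. For a unit vector $z\in\RR^{D+1}$, cut $[0,k]$ into consecutive intervals of lengths $kz_1^2,\dots,kz_{D+1}^2$. Let $F(z)$ be the sum of the increments of $\gamma$ over these intervals, the $q$th multiplied by the sign of $z_q$. The map $F$ is odd. It is continuous, because the $q$th increment tends to zero with $z_q$. By the Borsuk--Ulam theorem, $F(z)=0$ for some $z$. The intervals of either sign then have total increment $x/2$. The $D$ cuts and the integers divide $[0,k]$ into at most $k+D$ pieces, so one sign has at most $\lfloor(k+D)/2\rfloor$ of them. This proves \eqref{eq:half}.

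By Carath\'eodory's theorem, with $0$ as one of the $D+1$ points, every point of $K$ has the form $\sum_{l\le D}\lambda_lx_l$ with $x_l\in\cC_1$ and $\lambda_l\in[0,1]$. We show by induction on $q$ that such a sum lies in $\cC_{2D}$ if all $\lambda_l$ are in $[0,1)$ and have $q$ binary digits. The case $q=0$ is trivial. Otherwise write $\lambda_l=(d_l+\lambda_l')/2$, where $d_l\in\{0,1\}$ and $\lambda_l'$ has $q-1$ digits. Then $\sum_ld_lx_l+\sum_l\lambda'_lx_l\in\cC_{3D}$, and \eqref{eq:half} completes the induction. Since $\cC_{2D}$ is closed, $K\subseteq\cC_{2D}$.

Finally, \eqref{eq:half} shows that halving maps $\cC_{D+k}$ into $\cC_{D+\lfloor k/2\rfloor}$. If $D<2^q\le2D$, it follows that $K/(2D)\subseteq2^{-q}K\subseteq\cC_D$.
\end{proof}

To prove the proposition, apply the lemma to $v_j=(u_j,\zeta_j)$ with $D=R+1$. If $(0,z)\in K$, then $(0,z/(2D))\in\cC_D$, so $|z|\le2D\delta$ by hypothesis. Thus the point $(0,3D\delta)$ lies outside the compact convex set $K$. By strict separation, there are $h\in\RR^R$ and $h_0\in\RR$ such that
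\[
h_0z-h\T x<3D\delta h_0\qquad\text{for all }(x,z)\in K.
\]
Since $0\in K$, we have $h_0>0$, and we rescale so that $h_0=1$. By the symmetry of $K$,
\[
\bigl|\zeta_j(t)-\zeta_j(s)-h\T\{u_j(t)-u_j(s)\}\bigr|\le3D\delta\qquad\text{for all }j,s,t.
\]
Integrating over $s$ finishes the proof.\qed

\section{Proof of Proposition \ref{prop:gamma}}

We begin with two facts. First, moving each time of a chain by at most $1/N$ changes $\Delta_\omega u$ by $O(N^{-\min(\alpha,1)})=O(\eps)$. Second, for $h\in\RR^R$, Assumption~\ref{as:3} gives
\[
\sum_j\int_0^1(h\T\bar u_j)^2\ge\frac1L\sum_j\sum_rh_r^2(b_r)_j^2=\frac{\|h\|^2}L.
\]
Hence
\begin{equation}\label{eq:nondeg}
\|h\T\bar u\|_\infty\ge r_0\|h\|,\qquad r_0=(pL)^{-1/2}.
\end{equation}
The maximum of $h\T x$ over $x\in\cC_1(u)$ is at least $\|h\T\bar u\|_\infty$, so $\conv\cC_1(u)$ contains the ball of radius $r_0$ about $0$. By Lemma~\ref{lem:chord},
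\begin{equation}\label{eq:ball}
\{x:\|x\|\le r_0\}\subseteq\cC_{2R}(u),\qquad\{x:\|x\|\le r_0/(2R)\}\subseteq\cC_R(u).
\end{equation}

\paragraph{The Population Moment.}
Define
\[
M(\omega,\omega')=\frac1n\sum_{i=1}^n\Bigl\{\prod_{l=1}^m\rho_{il}(\tau_l)\Bigr\}\,\EE[Z_i\mid(t_{i1},\dots,t_{im})=\tau].
\]
The two factors of $Z_i$ use different visits, and all $\Lambda_{ij}$ are bounded. By \eqref{eq:mean} and the mean value theorem, the $i$th summand is $\lambda_i(A_i\T\Delta_\omega u)(A_i\T\Delta_{\omega'}u)$, where $\lambda_i=\lambda_i(\omega,\omega')\in[c,C]$. Therefore
\[
M(\omega,\omega')=(\Delta_\omega u)\T\,\Sigma(\omega,\omega')\,\Delta_{\omega'}u,\qquad cI\preceq\Sigma(\omega,\omega')=\frac1n\sum_i\lambda_iA_iA_i\T\preceq CI.
\]
In particular, $|M(\omega,\omega')|\le C\|\Delta_\omega u\|$. Suppose that $x=\Delta_\omega u\ne0$. By \eqref{eq:ball} and rounding, some grid $R$-chain has $\Delta_{\omega'}u=r_0x/(2R\|x\|)+O(\eps)$. For this chain, $M(\omega,\omega')\ge(c-C\eps)\|x\|$. Since $N\ge C$, we obtain
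\begin{equation}\label{eq:twosided}
c\|\Delta_\omega u\|\le\max_{\text{grid }\omega'}|M(\omega,\omega')|\le C\|\Delta_\omega u\|.
\end{equation}
It remains to prove that $|\hat M-M|\le C\eps$ on all pairs of grid chains.

\paragraph{Bias.}
Fix the features of both chains. By \eqref{eq:mean}, each summand of $M$, as a function of $\tau$, is a signed sum of four products $\prod_{l\le m}\phi_l(\tau_l)$. Every $\phi_l$ has the form $\rho_{il}w_{ij}$ or $\rho_{il}w_{ij}e^{\beta_{ij}+\Lambda_{ij}}$, so $\|\phi_l\|_\alpha\le C$. Write $|k|=k_1+\dots+k_m$. In $\EE\hat M$, each product is replaced by $\sum_{|k|\le J}\prod_l(Q_{k_l}\phi_l)(\tau_l)$. At most $(q+1)^{m-1}$ indices have $|k|=q$, so \eqref{eq:kernel} gives
\[
|\EE\hat M-M|\le C\sum_{q>J}(q+1)^{m-1}2^{-\alpha q}\le C(J+1)^{m-1}2^{-\alpha J}\le C\eps.
\]

\paragraph{Deviation.}
Fix two grid chains and an index $k$ with $|k|\le J$. The variables $Z_i\prod_lQ_{k_l}(\tau_l,t_{il})$ are independent over $i$. By \eqref{eq:kernel} and the bound on the densities, their absolute values and their second moments are at most $C2^{|k|}$. Since $2^J\log N\le N$, Bernstein's inequality shows that their average is within $C(2^{|k|}\log N/N)^{1/2}$ of its mean, except with probability $N^{-m-2}$. There are $O(N^m)$ pairs of grid chains and $O((\log N)^m)$ indices. Hence, with probability at least $1-1/N$, all pairs satisfy
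\[
|\hat M-\EE\hat M|\le C\sum_{q\le J}(q+1)^{m-1}\Bigl(\frac{2^q\log N}N\Bigr)^{1/2}\le C\eps.
\]
Together with \eqref{eq:twosided}, this proves the proposition.\qed

\section{Proof of Theorem \ref{thm:main}}

We work on the event of Proposition~\ref{prop:gamma}.

\paragraph{The Optimal Value Is Bounded.}
Let $\tilde u$ be the centered piecewise linear interpolant of $u$ on the grid. Since $\|\tilde u-\bar u\|_\infty=O(\eps)$, inequality \eqref{eq:nondeg} holds for $\tilde u$ with $r_0/2$ in place of $r_0$. In particular, the grid values of $\tilde u$ span $\RR^R$. Choose anchors that maximize $|\det U|$, where $U=[\tilde u_{j_1}(s_1),\dots,\tilde u_{j_R}(s_R)]$, and put $v=U^{-1}\tilde u$. Then $v$ is centered and $v_{j_r}(s_r)=\be_r$. Cramer's rule gives $\|v\|_\infty\le1$. Applying the inequality for $\tilde u$ to the rows of $U^{-1}$ gives $\|U^{-1}\|\le C$. On grid chains,
\[
\|\Delta_\omega v\|_\infty=\|U^{-1}\Delta_\omega u\|_\infty\le C\{\hat\Gamma(\omega)+\eps\}.
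\]
Thus $v$ is feasible for \eqref{eq:lp} with $\kappa=C$, and $\hat u$ has $\kappa\le C$.

\paragraph{The Span Is Recovered.}
Let $\omega$ be any balanced $(R+1)$-chain. Because $\hat u$ is piecewise linear, $\Delta_\omega\hat u$ is a convex combination of the vectors $\Delta_{\omega^\circ}\hat u$, where $\omega^\circ$ is obtained by rounding each time of $\omega$ up or down to the grid. Every such chain has $\|\Delta_{\omega^\circ}u\|\le C\eps$, and so $\hat\Gamma(\omega^\circ)\le C\eps$. The constraints of \eqref{eq:lp} now give $\|\Delta_\omega\hat u\|_\infty\le C\eps$. Proposition~\ref{prop:rigid}, applied to each coordinate of $\hat u$, yields a matrix $H\in\RR^{R\times R}$ with
\begin{equation}\label{eq:span}
\|\hat u-H\bar u\|_\infty\le C\eps.
\end{equation}
From $\|\hat u\|_\infty\le1$ and \eqref{eq:nondeg} we get $\|H\|\le C$. At the anchors of $\hat u$, we have $H[\bar u_{j_1}(s_1),\dots,\bar u_{j_R}(s_R)]=I+O(\eps)$. Hence $H$ is invertible and $\|H^{-1}\|\le C$.

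\paragraph{The Components Are Separated.}
A nonzero vector is orthogonal to at most $p-1$ elements of $\mathcal V$. So some $y\in\mathcal V$ has $b_r\T y\ne0$ for all $r$. The vectors $b_r/(b_r\T y)$ are distinct, so some $x\in\mathcal V$ makes the ratios $b_r\T x/b_r\T y$ distinct. The matrices $B$ allowed by Assumption~\ref{as:3} form a compact set. We can therefore find a pair for which all $|b_r\T y|$ and all gaps between the ratios are at least $c$.

Let $D_x=\operatorname{diag}(B\T x)$. By \eqref{eq:span}, $\hat W_{xy}=HD_xGD_yH\T+O(\eps)$. For any pair with $\hat W_{yy}\succeq cI$, it follows that $\|D_y^{-1}\|\le C$ and
\[
\hat W_{xy}\hat W_{yy}^{-1}=H\{D_xD_y^{-1}+O(\eps)\}H^{-1}.
\]
By Gershgorin's theorem, its eigenvalues can be matched with the ratios up to $O(\eps)$. The pair found above thus has margin at least $c$, and so does the pair chosen by the algorithm. For the chosen pair, the ratios are separated by $c$. The eigenvalues have distinct real parts, so they are real and simple.

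Number the eigenvalues according to the ratios. The row $h_r\T H$ has norm between $c$ and $C$ and is a left eigenvector of $D_xD_y^{-1}+O(\eps)$. The eigenvector equation and the separation show that all its coordinates except the $r$th are $O(\eps)$. Hence, uniformly in $j$ and $t$,
\[
h_r\T\hat u_j(t)=\gamma_r\,(b_r)_j\,\bar\xi_r(t)+O(\eps),\qquad c\le|\gamma_r|\le C.
\]
The feature chosen in line 4 has $|(b_r)_j|\ge p^{-1/2}-O(\eps)$. Lines 4 and 5 therefore return $\pm\bar\xi_r$ and $\pm b_r$ with error $O(\eps)$. This proves (a).

\paragraph{The Means Are Recovered.}
Let $k=2R\lceil\sqrt R\,L/r_0\rceil$ and $m_0=2k+2R+1$, and define $\eps$ with $m=m_0$. Fix $j$. Since $\|u_j(0)\|\le\sqrt R\,L$, the first inclusion in \eqref{eq:ball} gives $-u_j(0)\in\cC_k(u)$.

For a $k$-chain $\omega$, add one visit to \eqref{eq:S}, with observation $x_0$ and target time $0$. Multiply the first product by $g_{j1}(x_{0,j})$ and the second by $g_{j0}(x_{0,j})$. As $\beta_{ij}=0$, the conditional mean is now $A_i\T\{u_j(0)+\Delta_\omega u\}$ times a factor in $[c,C]$. Pair this statistic with $R$-chains as before, using blocks of $m_0$ visits, and call the resulting maximum $\hat\Gamma_j(\omega)$. The proof of Proposition~\ref{prop:gamma} applies with $u_j(0)+\Delta_\omega u$ in place of $\Delta_\omega u$. After enlarging $C$, its conclusion holds for $\hat\Gamma$ and all $\hat\Gamma_j$ together with probability at least $1-1/N$.

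Let $\omega_j$ minimize $\hat\Gamma_j$ over grid $k$-chains. Rounding a chain that represents $-u_j(0)$ shows that the minimum is $O(\eps)$. Hence $\Delta_{\omega_j}u=-u_j(0)+O(\eps)$. By \eqref{eq:span},
\[
\hat u_j(t)-\hat u_j(0)-\Delta_{\omega_j}\hat u=Hu_j(t)+O(\eps).
\]
Using the left side in place of $\hat u_j(t)$ in the numerator of line 4 gives $\pm\xi_r+O(\eps)$. This proves (b).\qed

\section{Proof of Theorem \ref{thm:neg}}

Let $\mu$ be the uniform law on a cube, and let $\phi$ be a continuous vector-valued function on the cube with linearly independent coordinates. For any vector $z$,
\begin{equation}\label{eq:match}
q=1+\phi\T\Bigl(\int\phi\phi\T d\mu\Bigr)^{-1}\Bigl(z-\int\phi\,d\mu\Bigr)\qquad\text{satisfies}\qquad\int\phi\,q\,d\mu=z.
\end{equation}

\paragraph{Part (a).}
Write $\vartheta=(B,\Xi(\tau))$. For a score $a\in[-1,1]^R$, let $\phi_\vartheta(a)$ be the vector of the probabilities of all outcomes $y$. Its coordinates are a common positive function of $a$ times $\exp\{a\T\sum_{j,l}y_{jl}u_j(\tau_l)\}$. Exponentials with distinct frequencies are linearly independent, so \eqref{eq:match} applies at $\vartheta$ and at all nearby $\vartheta'$.

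Let $z_0=\int\phi_\vartheta\,d\mu$. If $\vartheta'$ is near $\vartheta$ and $z$ is a probability vector near $z_0$, then \eqref{eq:match} with $\phi=\phi_{\vartheta'}$ gives a function $q_{\vartheta',z}$ with values in $[1/2,3/2]$. It integrates to one, because the coordinates of $\phi_{\vartheta'}$ and of $z$ sum to one. With factors $\vartheta'$ and scores drawn from $q_{\vartheta',z}\,d\mu$, the responses of a subject have law $z$. Take $z=z_0$. The scores have second moment matrix at least $I/6$, so the law of large numbers gives their part of Assumption~\ref{as:3}.

\paragraph{Part (b).}
Fix distinct $\tau_1,\dots,\tau_m\in(0,1)$. Every $V\in\RR^{m\times R}$ equals $\Xi(\tau)$ for some admissible $\Xi$. Indeed, take smooth, centered, orthonormal functions that vanish at $\tau$, add narrow bumps with the required values, and adjust the multiples of the original functions to restore the normalization.

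The pairs $\vartheta=(B,V)$ form a connected analytic manifold, since $p\ge2$. Let $\mathcal G$ consist of the pairs that are generic as in (a) and have no two collinear columns in $B$. Its complement is a proper algebraic subset. So $\mathcal G$ is open, dense and semialgebraic, and it has finitely many connected components.

Fix $\vartheta\in\mathcal G$, a nearby $\vartheta'$, and a probability vector $z$ near $z_0$. Apply the hypothesis with true factors $\vartheta$ and score density $q_{\vartheta,z}$, and let the density of the $l$th visit concentrate at $\tau_l$. By continuity,
\[
\sum_yz_y\{\ell(\vartheta';y)-\ell(\vartheta;y)\}\ge0.
\]
True factors $\vartheta'$ and score density $q_{\vartheta',z}$ give the reverse inequality. Thus equality holds for all $z$ in a relatively open subset of the probability simplex. Such a set spans the whole space, so $\ell(\vartheta';y)=\ell(\vartheta;y)$ for every $y$. Hence $\ell(\cdot\,;y)$ is locally constant on $\mathcal G$ and takes finitely many values there. By density, continuity and connectedness, it is constant.\qed

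\section{Proof of Theorem \ref{thm:sharp}}

\paragraph{Part (a).}
Fix pairwise non-collinear unit vectors $b_r$, let $\xi_r(t)=\sqrt2\cos(\pi rt)$, and let the scores cycle through $\be_1,\dots,\be_R$. Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $\int\psi=0$. Put $\delta=N^{-1/(2\alpha+1)}$. In a second model, add $\gamma\delta^\alpha\psi(t/\delta)$ to $\xi_1$, where $\gamma>0$ is a small constant. The new function has $L^2$ norm $1+O(\delta^{\alpha+1})$. We divide by this norm and multiply $a_1$ by it.

Both models satisfy the assumptions for large $L$. Their functional factors are at uniform distance at least $c\gamma\delta^\alpha$ under every permutation and choice of signs. The Kullback--Leibler divergence between Bernoulli laws with log-odds $\eta$ and $\eta'$ is at most $(\eta-\eta')^2/8$. The divergence between the two data laws is therefore at most $CN\gamma^2\delta^{2\alpha+1}=C\gamma^2$. For small $\gamma$, Pinsker's inequality bounds their total variation distance by $1/2$. Every test then errs with probability at least $1/4$ under one of the models, which proves the bound. For $\alpha=3/2$, the second derivative of the perturbation has $L^2$ norm $\gamma\|\psi''\|_{L^2}$, which proves the last claim.

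\medskip
For (b) and (c) we match moments at all visit times at once. Let $\theta$ denote the score of a subject, together with its baselines if there are any, and let $\mu$ be the uniform law on $[-1,1]^{\dim\theta}$.

\begin{lemma}\label{lem:match}
Let the factors depend on a Euclidean parameter $\vartheta$. Suppose that the probability of each outcome $y$ at visit times $T$ can be written as $\pi_y(T)\T\phi_\vartheta(T,\theta)$, where $\pi_y$ does not depend on $\vartheta$, and $\phi$ is smooth in $(\vartheta,T,\theta)$ for $T\in\RR^m$. Suppose also that the coordinates of $\phi_{\vartheta_0}(T,\cdot)$ are linearly independent for every $T\in[0,1]^m$. Then, for $\vartheta$ near $\vartheta_0$, the two sets of factors are indistinguishable, provided both are admissible.
\end{lemma}

\begin{proof}
Under $\vartheta_0$, let $T$ and $\theta$ be uniform and independent. For each $T$, apply \eqref{eq:match} with $\phi=\phi_\vartheta(T,\cdot)$ and $z=\int\phi_{\vartheta_0}(T,\cdot)\,d\mu$, and call the result $q(T,\theta)$. By compactness, $q$ is smooth for $T$ in a fixed neighborhood of $[0,1]^m$. As $\vartheta\to\vartheta_0$, the function $q-1$ and each of its $T$-derivatives tend to zero uniformly there. Since $\sum_y\pi_y\T\phi=1$ for both parameters, $\int q(T,\theta)\,d\mu=1$. Under $\vartheta$, give $(T,\theta)$ the joint density $q$ relative to $dT\,d\mu$. The times and responses then have the same joint law in the two models.

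It remains to write this law in the form of Assumption~\ref{as:1}. Multiply $q-1$ by a fixed smooth cutoff equal to one on $[0,1]^m$, and expand the product in a real Fourier series on a larger cube. For $\vartheta$ close enough to $\vartheta_0$, we obtain on $[0,1]^m$
\[
q(T,\theta)=1+\sum_k\gamma_k(\theta)\prod_{l=1}^m\psi_{kl}(t_l),\qquad\|\psi_{kl}\|_\alpha\le\tfrac12,\qquad\sum_k|\gamma_k(\theta)|\le1,
\]
where the $\psi_{kl}$ are rescaled sines and cosines. Thus $q(\cdot,\theta)$ is a convex combination of $1$ and the functions $1\pm\prod_l\psi_{kl}(t_l)$. Each of the latter is the average of $\prod_l\{1+\sigma_l\psi_{kl}(t_l)\}$ over the sign vectors with $\prod_l\sigma_l=\pm1$. After normalization, every factor is a density $\rho$ with $\rho\ge1/3$ and $\|\rho\|_\alpha\le3$. So we can generate $(T,\theta)$ by first drawing $\theta$ and $m$ such densities, and then drawing the times independently. The marginal density of $\theta$ is at least $1/2$, which gives the condition on the scores as before.
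\end{proof}

Below, $g[t_1,\dots,t_k]$ denotes a divided difference. For smooth $g$ it is a smooth function of the nodes, including where they coincide. Newton's formula expresses $g(t_k)$ as a linear combination of $g[t_1],\dots,g[t_1,\dots,t_k]$, with coefficients that depend only on the nodes.

\paragraph{Part (b).}
Let $\vartheta$ consist of $B$ and the coefficients of polynomials $\xi_r$ of degree at most $R$. Write $\theta=(a,\beta)$ and $\eta_j(t)=\beta_j+a\T u_j(t)$. Since $p(m-1)\le R$, we can start from factors whose pairs $(b_r,\xi_r)$ include $(\be_j,t^k)$ for all $j\le p$ and $1\le k<m$. The $\eta_j$ can then be arbitrary polynomials of degree less than $m$. Hence the linear map
\[
\theta\mapsto(\eta_j[t_1,\dots,t_k])_{j\le p,\,k\le m}
\]
is onto $\RR^{pm}$ for every $T\in[0,1]^m$. By compactness, this survives a small perturbation of the factors, and it is unaffected by rescaling them. So it holds at some admissible $\vartheta_0$.

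Put $\chi_j=e^{\eta_j}/(1+e^{\eta_j})$ and $d=(\chi_j[t_1,\dots,t_k])_{j,k}$. The differential of $\chi_j$ in $\theta$ is $\chi_j(1-\chi_j)$ times that of $\eta_j$. By the Leibniz rule, multiplication by this positive function acts on divided differences through a triangular matrix with positive diagonal. Thus $\theta\mapsto d$ is a submersion, and the image of the cube has interior.

Let $\phi_\vartheta$ list the monomials in $d$ of degree at most $pm$. They are linearly independent functions of $\theta$ at $\vartheta_0$, for every $T\in[0,1]^m$. By Newton's formula, every outcome probability is a linear combination of them with coefficients that depend only on $T$. Lemma~\ref{lem:match}, applied to a small change of the unit vector $b_1$, proves (b).

\paragraph{Part (c).}
Let $\xi_1=\vartheta+\bar\xi$ with $\bar\xi(t)=\sqrt{12}\,(t-\frac12)$. Choose a unit vector $b_1$ for which the numbers $b_1\T\nu$, $\nu\in\{0,\dots,m\}^p$, are distinct. An outcome $y$ with row sums $\nu$ has probability
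\[
W_\vartheta(T,a)\,e^{a\vartheta b_1\T\nu}\,e^{ax_y(T)},\qquad x_y(T)=\sum_{j,l}(b_1)_j\,y_{jl}\,\bar\xi(t_l),
\]
where $W_\vartheta$ is smooth, positive and independent of $y$.

For each $\nu$, list its outcomes as $y^1,\dots,y^K$. In the probability of $y^k$, replace the last factor by the divided difference of $x\mapsto e^{ax}$ at $x_{y^1},\dots,x_{y^k}$. Let $\phi_\vartheta$ collect the resulting functions over all $\nu$ and $k$. Newton's formula recovers the probabilities from $\phi_\vartheta$, with coefficients that do not involve $\vartheta$.

For fixed $T$ and $\nu$, these $K$ divided differences span the same space as the $K$ functions $a^qe^{ax}$, where $x$ is a node and $q$ is smaller than its multiplicity. The nodes are bounded uniformly in $T\in[0,1]^m$. For large $\vartheta_0$, the frequencies $\vartheta_0b_1\T\nu+x_y(T)$ belonging to different $\nu$ therefore never coincide. The linear independence of exponential monomials shows that the coordinates of $\phi_{\vartheta_0}(T,\cdot)$ are linearly independent. Lemma~\ref{lem:match} proves (c).\qed

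\end{document}
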